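\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{Series of convex functions: when do Lagrange multipliers solve almost
every entropy minimization problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
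\maketitle

\begin{abstract}
Vall\'ee and Z\u{a}linescu extended Moreau's formula for the conjugate of a sum
to a series $f=\sum f_k$ of convex functions, at the points of
$\partial f(\inte\dom f)$. For smooth terms on $\R^p$ we give a necessary and
sufficient condition for the formula to hold almost everywhere: the series of
gradients must diverge at almost every boundary point of $\dom f$ with respect
to the curvature measures. The proof rests on a monotone convergence theorem
for Monge--Amp\`ere measures which is valid on the boundary. We then consider
an ideal gas with a general set of velocities spreading in all directions, and
prescribe its moments up to an even order. The entropy minimum is attained for
almost all data if and only if, for almost every direction, each paraboloid
with that axis contains arbitrarily large velocities. For lattices we also
obtain a power bound on the volume of the data close to failure.
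\end{abstract}

\textbf{Key words:} Series of convex functions, conjugate, Monge--Amp\`ere
measure, entropy minimization, Lagrange multipliers, ideal gas.

\section{Introduction}

In statistical physics the equilibrium of an ideal gas is found by minimizing
$\sum_i n_i(\ln n_i-1)$ subject to $\sum_i n_ia_i=u$, where $a_i,u\in\R^p$.
Formal Lagrange multipliers give $n_i=e^{\ip{\theta}{a_i}}$. Vall\'ee and
Z\u{a}linescu \cite{VZ} justified this computation, for real $n_i\ge0$, by
treating the partition function as a series $f=\sum_k f_k$ of convex functions.
Building on Zheng \cite{Zhe}, they proved Moreau's formula
\begin{equation}
f^*(u)=\min\Big\{\sum_{k\ge1}f_k^*(u_k)\ \Big|\ u_k\in\dom f_k^*,\
\sum_{k\ge1}u_k=u\Big\}\label{moreau}
\end{equation}
for $u\in\partial f(\inte\dom f)$. They singled out the other points of
$\dom f^*$ as the remaining problem, and showed that for $p=1$ the minimum can
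fail to exist on a half-line; see also \cite{Zal}.

The multiplier lies in $\inte\dom f$ for \emph{every} $u\in\inte\dom f^*$
exactly when $f$ is steep \cite{Roc,BN}. This is too much to ask. Junk
\cite{Jun1} found data with no minimizer for a gas on the line with prescribed
moments of order at most four. Such data form a union of cones, one for each
boundary multiplier \cite{Jun2,Sch,HLT}; the general duality theory is in
\cite{CM}. That description does not say how large the union is. For polynomial
moments on $\R^n$, Hauck, Levermore and Tits \cite{HLT} showed under additional
assumptions that it is small both topologically and in measure. On a half-line
it has positive measure; see \cite{HT}. We know of no general criterion
separating these cases, and our purpose is to give one.

The difficulty is that on the boundary of $\dom f$ the series of Hessians may
diverge, so the sum of the gradients need not be Lipschitz. Like Cantor's
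function, it might send a negligible set of multipliers onto a set of data of
positive measure. Section 2 proves that this never happens. In Section 3 we
deduce a necessary and sufficient condition for (\ref{moreau}) to hold almost
everywhere (Theorem \ref{t-crit}). It applies to entropy minimization on any
$\sigma$-finite measure space. Section 4 treats a gas with velocities in a set
$\Lambda\subset\R^n$ whose moments of order at most $2d$ are prescribed. Under
mild hypotheses the condition becomes, for every $d$,
\[
\liminf_{v\in\Lambda,\ |v|\to\infty}\big(|v|-v\cdot\omega\big)=0
\quad\text{for almost every unit vector }\omega
\]
(Theorem \ref{t-gas}). For sparse $\Lambda$ the exceptional data can form a
nowhere dense set of positive measure. For $\Lambda=\mathbb{Z}^n$, the gas in a
periodic box, they form a set of positive codimension (Theorem \ref{t-power}).

\section{Series of convex functions at the boundary of the domain}

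We write $\B$ for the closed unit ball of the Euclidean space $\R^p$ and $\vol$
for Lebesgue measure. In Sections 2 and 3 we assume:

\begin{itemize}
\item[(A)] The functions $f_k:\R^p\to[0,\infty)$ are convex and $C^2$. The
domain of $f:=\sum_{k\ge1}f_k$ has nonempty interior. One of the partial sums
$s_N:=f_1+\dots+f_N$ has an everywhere positive definite Hessian.
\end{itemize}

The sign condition costs nothing. The series of tangent affine functions at an
interior point of $\dom f$ converges \cite[Cor.\ 11]{VZ}, and it can be
subtracted. Under (A), $f$ is lower semicontinuous, and strictly convex on its
domain. Let $C:=\cl\dom f$, let $\pi$ be the metric projection onto $C$, and
let $N_C(\theta)$ be the normal cone. Put
\[
\Delta:=\Big\{\theta\in\R^p\ \Big|\ \sum_k\|\nabla f_k(\theta)\|<\infty\Big\},
\qquad G(\theta):=\sum_k\nabla f_k(\theta)\quad(\theta\in\Delta).
\]
Both $\Delta$ and $G$ are Borel. The first lemma is essentially known (compare
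\cite[Th.\ 2]{CHP}); we include its short proof.

\begin{lemma}\label{l-sub}
One has $\partial f(\theta)\neq\emptyset$ if and only if $\theta\in\Delta$, and
then $\partial f(\theta)=G(\theta)+N_C(\theta)$.
\end{lemma}

Proof. Choose $\theta_0$ and $\tau>0$ with $\theta_0+\tau\B\subset\dom f$, and
set $b_k:=\ip{\nabla f_k(\theta)}{\theta-\theta_0}$. The gradient inequality at
$\theta$ and $f_k\geq0$ give
\begin{equation}
f_k(\theta)\le f_k(\theta_0)+b_k,\qquad
\tau|\partial_if_k(\theta)|\le f_k(\theta_0+\tau e_i)+f_k(\theta_0-\tau e_i)+b_k.
\label{e-b}
\end{equation}
If $\theta\in\Delta$, the first inequality shows that $\theta\in\dom f$.
Summing the gradient inequalities gives $G(\theta)\in\partial f(\theta)$, hence
$G(\theta)+N_C(\theta)\subset\partial f(\theta)$.

Conversely, let $u\in\partial f(\theta)$ and $z\in\dom f$. As $t$ decreases
from $1$ to $0$, the quotients $t^{-1}[f_k(\theta+t(z-\theta))-f_k(\theta)]$
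decrease from summable initial values. Monotone convergence yields
\[
\ip{u}{z-\theta}\le f'_+(\theta,z-\theta)=\sum_k\ip{\nabla f_k(\theta)}{z-\theta}.
\]
For $z=\theta_0$ this gives $\sum b_k<\infty$, so $\theta\in\Delta$ by
(\ref{e-b}). For general $z$ it gives $u-G(\theta)\in N_C(\theta)$. \fin

For a convex function $g:\R^p\to\R$, the formula $M_g(B):=\vol\partial g(B)$
defines a Radon measure, the Monge--Amp\`ere measure of $g$. We use the
standard inequality $M_{g+h}\ge M_g$ for convex $g,h$. It follows from the
monotonicity of the determinant on positive semidefinite matrices, by
mollification and weak continuity; see \cite[Ch.\ 2]{Fig}. The next lemma says
that for \emph{convex} perturbations one has continuity in total variation.

\begin{lemma}\label{l-tv}
Let $g,h:\R^p\to\R$ be convex and Lipschitz, with constants $\lambda$ and
$\varepsilon$. For every Borel set $B$,
\[
0\le M_{g+h}(B)-M_g(B)\le\big((\lambda+\varepsilon)^p-\lambda^p\big)\vol\B .
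\]
\end{lemma}

Proof. The set $Q:=\cl\dom g^*$ is convex and lies in $\lambda\B$. The range of
$\partial g$ lies between $Q$ and its relative interior, so $M_g(\R^p)=\vol Q$.
The range of $\partial(g+h)$ lies in $Q+\varepsilon\B$. Thus the nonnegative
measure $M_{g+h}-M_g$ has total mass at most $\vol(Q+\varepsilon\B)-\vol Q$. By
Steiner's formula and the monotonicity of intrinsic volumes \cite{Schn}, this
quantity does not decrease when $Q$ is replaced by $\lambda\B$. \fin

For a Borel set $B\subset\Delta$ and $r\in[0,\infty)$ define
\begin{align*}
U_r(B)&:=\{G(\theta)+y\mid\theta\in B,\ y\in N_C(\theta)\cap r\B\},\\
A_r(B)&:=\{\theta+y\mid\theta\in B,\ y\in N_C(\theta)\cap r\B\}
=\pi^{-1}(B)\cap(C+r\B).
\end{align*}
Let $U_r^N(B)$ be defined like $U_r(B)$, with $\nabla s_N$ in place of $G$.
These sets are analytic, hence Lebesgue measurable.

\begin{theorem}\label{t-ma}
For every Borel set $B\subset\Delta$ and every $r\in[0,\infty)$:

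\emph{(i)} $\vol U_r^N(B)$ increases to $\vol U_r(B)$ as $N\to\infty$;

\emph{(ii)} $\vol U_r(B)=0$ if and only if $\vol A_r(B)=0$.
\end{theorem}

Proof. (i) Write $m(B):=\vol U_r(B)$ and $m_N(B):=\vol U_r^N(B)$. The distance
$d_C$ to $C$ satisfies $\partial(rd_C)(\theta)=N_C(\theta)\cap r\B$ for
$\theta\in C$. So $m_N$ is the restriction of $M_{s_N+rd_C}$ to $\Delta$, and
$m_N\le m_{N+1}$. By Lemma \ref{l-sub} and strict convexity, $U_r$ sends
disjoint sets to disjoint sets. Hence $m$ is a measure too. It is
$\sigma$-finite, being finite on sets where $G$ is bounded.

Consider first a nonempty compact set $K\subset\Delta$ on which
$\nabla s_N\to G$ uniformly. For a convex $C^1$ function $s$ put
\[
\widehat s(x):=\max_{\theta\in K}\big[s(\theta)+\ip{\nabla s(\theta)}{x-\theta}\big].
\]
This function is convex and Lipschitz on $\R^p$, with constant
$\max_K\|\nabla s\|$. Since $\widehat s\le s$ with equality on $K$, we have
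$\partial\widehat s(\theta)=\{\nabla s(\theta)\}$ for $\theta\in K$.

Let $\varepsilon_N:=\sup_{M\ge N}\max_K\|G-\nabla s_M\|$, so that
$\varepsilon_N\to0$. Fix $N$ and choose $N=N_0<N_1<\cdots$ with
$\varepsilon_{N_j}\le2^{-j}\varepsilon_N$. The blocks
$q_j:=s_{N_{j+1}}-s_{N_j}$ are convex, and $\widehat q_j$ has Lipschitz
constant at most $2^{1-j}\varepsilon_N$. Therefore
\[
h:=\sum_{j\ge0}\big(\widehat q_j-\widehat q_j(0)\big)
\]
is finite, convex and $4\varepsilon_N$-Lipschitz on all of $\R^p$. Separating
its first $J$ terms, we get for $\theta\in K$
\[
\partial h(\theta)\subset\nabla s_{N_J}(\theta)-\nabla s_N(\theta)
+2^{2-J}\varepsilon_N\B .
\]
Letting $J\to\infty$ gives $\partial h(\theta)=\{G(\theta)-\nabla s_N(\theta)\}$.
With $g:=\widehat s_N+rd_C$ it follows that $M_g(K)=m_N(K)$ and
$M_{g+h}(K)=m(K)$. The Lipschitz constant of $g$ is at most
$\lambda:=r+\sup_M\max_K\|\nabla s_M\|<\infty$. Lemma \ref{l-tv} now gives
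\[
0\le m(K)-m_N(K)\le\big((\lambda+4\varepsilon_N)^p-\lambda^p\big)\vol\B\to0 .
\]

For general $B$, take a finite Borel measure on $\Delta$ with respect to which
$m$ and all the $m_N$ are absolutely continuous. Egorov's theorem and inner
regularity give compact sets $K_1\subset K_2\subset\cdots\subset B$ of uniform
convergence which exhaust $B$ up to a null set. Then
\[
m(B)=\sup_jm(K_j)=\sup_j\sup_Nm_N(K_j)=\sup_Nm_N(B).
\]

(ii) The normal map $\Psi_N(x):=\nabla s_N(\pi x)+x-\pi x$ of Robinson
\cite{Rob} sends $A_r(B)$ onto $U_r^N(B)$, and it is Lipschitz on bounded sets.
Take $N$ so large that $\nabla^2s_N$ is positive definite. For $x,x'$ in a
bounded set, the monotonicity of $N_C$ gives
\[
\ip{\Psi_N(x)-\Psi_N(x')}{\pi x-\pi x'}\ge c\|\pi x-\pi x'\|^2
\]
with $c>0$. On that set $\pi x$ is thus a Lipschitz function of $\Psi_N(x)$,
and so is $x=\Psi_N(x)+\pi x-\nabla s_N(\pi x)$. Hence, for all large $N$,
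$m_N(B)=0$ if and only if $\vol A_r(B)=0$. Now apply (i). \fin

Assertion (ii) does not extend to arbitrary closed convex functions.

\begin{example}\rm
Let $K\subset\R$ be the union of the integer translates of the Cantor set. Let
$\chi'$ be the Cantor function, extended by $\chi'(x+1)=\chi'(x)+1$. On
$C:=\{y\ge x^2\}$ define
\[
g(x,y):=\chi(x)+\sum_{(a,b)}\psi\big((a+b)x-ab-y,\ y-x^2\big),\qquad
\psi(l,s):=\big(\sqrt{l_+}-\sqrt s\,\big)_+^2 ,
\]
where $(a,b)$ runs over the gaps of $K$, and put $g:=\infty$ off $C$. As $\psi$
is convex, and nonincreasing in $s$, the function $g$ is closed and convex. It
has a subgradient at $(x,x^2)$ only when $x\in K$, and the normal rays at these
points cover a null set. Yet $(\chi'(x)+2tx,-t)\in\partial g(x,x^2)$ for
$x\in K$ and $t\ge0$, and these vectors fill a set of positive measure.
\end{example}

\section{Applications to the conjugate at almost every point}

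Since $f$ is strictly convex, $D:=\inte\dom f^*$ is nonempty. Moreover,
$\partial f^*(u)$ is a single point $\theta(u)$ for $u\in D$ and is empty
otherwise \cite[Ths.\ 26.1, 26.3]{Roc}. We call $\theta(u)$ the multiplier of
$u$. It is locally bounded on $D$. It is also locally Lipschitz, because Lemma
\ref{l-sub} gives
$\ip{u-u'}{\theta-\theta'}\ge\ip{\nabla s_N(\theta)-\nabla s_N(\theta')}{\theta-\theta'}$
for $\theta=\theta(u)$, $\theta'=\theta(u')$. The \emph{exceptional set}
\[
E:=\{u\in D\mid\theta(u)\in\bd C\}=D\setminus\nabla f(\inte\dom f)
\]
is therefore closed in $D$.

\begin{theorem}\label{t-crit}
Assume \emph{(A)}. The points of $D$ at which (\ref{moreau}) fails form a
subset of $E$ whose complement in $E$ is null. The following assertions are
equivalent:

\emph{(a)} formula (\ref{moreau}) holds for almost every $u\in\dom f^*$;

\emph{(b)} $\vol E=0$;

\emph{(c)} $\sum_k\|\nabla f_k(\pi x)\|=\infty$ for almost every
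$x\in\R^p\setminus C$.
\end{theorem}

Proof. Let $u\in D$ and $\theta=\theta(u)$. If $\sum u_k=u$ with
$u_k\in\dom f_k^*$, then
\[
\sum_kf_k^*(u_k)-f^*(u)=\sum_k\big[f_k^*(u_k)+f_k(\theta)-\ip{u_k}{\theta}\big].
\]
Each bracket is nonnegative and vanishes only for $u_k=\nabla f_k(\theta)$. So,
as in \cite[Prop.\ 15]{VZ}, (\ref{moreau}) holds if and only if $u=G(\theta)$.

Put $B:=\Delta\cap\bd C$. By Lemma \ref{l-sub},
$E=\bigcup_{r\in\mathbb{N}}U_r(B)$, and within $D$ formula (\ref{moreau}) fails
exactly on $E\setminus U_0(B)$. The set $A_0(B)=B$ is null, so $U_0(B)$ is null
by Theorem \ref{t-ma}. As $\dom f^*\setminus D$ is null, this proves the first
assertion and (a) $\Leftrightarrow$ (b). By the same theorem, (b) holds if and
only if $\bigcup_rA_r(B)=\pi^{-1}(B)$ is null. This is (c). \fin

\begin{remark}\rm
By the local Steiner formula \cite{Schn}, (c) says that $\Delta\cap\bd C$ is
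null for all the curvature measures of $C$. Steepness says that this set is
empty. Since (b) does not depend on the scalar product, any scalar product may
be used to test (c). For $f_k(x)=e^{\sigma_kx}$, (c) is the condition
$\gamma=\infty$ in \cite[Prop.\ 17]{VZ}.
\end{remark}

We now pass to entropies. Let $\varphi(t)$ be $e^t$ or $\ln(1+e^t)$. Then
$\varphi^*$ is the Maxwell--Boltzmann entropy $s(\ln s-1)$ or the Fermi--Dirac
entropy $s\ln s+(1-s)\ln(1-s)$. In both cases $\varphi^*(0)=0$ and
$0<\varphi''(t)\le\varphi'(t)\le\varphi(t)\le e^t$. Let $(T,\mu)$ be a
$\sigma$-finite measure space and let $a:T\to\R^p$ be measurable, with
coordinates linearly independent modulo null functions. Consider the problem
\[
(P_u)\qquad J(u):=\inf\Big\{\int\varphi^*(\rho)\,d\mu\ \Big|\ \rho\ge0,\
\int\|a\|\rho\,d\mu<\infty,\ \int a\rho\,d\mu=u\Big\}.
\]

\begin{corollary}\label{c-ent}
Suppose that $f(\theta):=\int\varphi(\ip{\theta}{a})\,d\mu$ is finite on a
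nonempty open set. Then $(P_u)$ has a solution for almost every $u\in\dom J$ if
and only if
\[
\int\|a\|\,\varphi'(\ip{\pi x}{a})\,d\mu=\infty\quad\text{for almost every }
x\notin C,
\]
and also if and only if $\vol E=0$. For $u\in D\setminus E$ the solution is
$\rho=\varphi'(\ip{\theta(u)}{a})$.
\end{corollary}

Proof. Split $T$ into sets $T_k$ of finite measure on which $a$ is bounded and
each coordinate of $a$ has constant sign. The functions
$f_k(\theta):=\int_{T_k}\varphi(\ip{\theta}{a})\,d\mu$ satisfy (A). Indeed, the
kernels of $\nabla^2s_N(\theta)$ do not depend on $\theta$ and decrease to
$\{0\}$. By the choice of signs, $\theta\in\Delta$ if and only if
$\|a\|\varphi'(\ip{\theta}{a})$ is integrable.

The rest is standard duality (see \cite{CM}). Fenchel's inequality shows that
the integrals in $(P_u)$ are well defined and that $J\ge f^*$. Testing with
$\rho=\varphi'(\ip{\theta}{a})$ on $T_1\cup\dots\cup T_N$, and $\rho=0$
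elsewhere, gives $J^*\ge s_N$. Hence $J^*=f$. Since $J$ is proper and convex,
$\inte\dom J=D$ and $J=f^*$ on $D$. For $u\in D$ and $\theta=\theta(u)$, a
feasible $\rho$ is therefore optimal if and only if
\[
\int\big[\varphi^*(\rho)+\varphi(\ip{\theta}{a})-\rho\ip{\theta}{a}\big]\,d\mu=0,
\]
that is, $\rho=\varphi'(\ip{\theta}{a})$ almost everywhere. So $(P_u)$ has a
solution exactly when $u=G(\theta)$, that is, when (\ref{moreau}) holds. Apply
Theorem \ref{t-crit}. \fin

\section{An application to ideal gases with polynomial constraints}

Fix $n\ge2$ and $d\ge1$. Let $\Sp$ be the unit sphere of $\R^n$, with its
uniform probability $\sigma$. Let $\mu$ be a Borel measure on $\R^n$; its
support $\Lambda$ is the set of velocities. A \emph{limit direction} is a limit
of $v_j/|v_j|$ with $v_j\in\Lambda$ and $|v_j|\to\infty$. We assume:

\begin{itemize}
\item[(H1)] $\int e^{-\varepsilon|v|}\,d\mu<\infty$ for every $\varepsilon>0$;
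\item[(H2)] the unit balls centred in $\Lambda$ have $\mu$-measure bounded away
from $0$;
\item[(H3)] for every $\omega\in\Sp$, at least one of $\omega,-\omega$ is a
limit direction.
\end{itemize}

The counting measure of any set of subexponential growth satisfies (H1) and
(H2), and so does Lebesgue measure. Define
\[
h(\omega):=\liminf_{v\in\Lambda,\ |v|\to\infty}\big(|v|-v\cdot\omega\big)
\in[0,\infty]\qquad(\omega\in\Sp).
\]
Thus $h(\omega)=0$ means that each paraboloid
$\{|v|-v\cdot\omega<\varepsilon\}$, $\varepsilon>0$, contains an unbounded part
of $\Lambda$.

We prescribe all moments of order at most $2d$. Let $V$ be the space of
polynomials of degree at most $2d$, let $p:=\dim V$, and write $\theta_j$ for
the homogeneous part of degree $j$ of $\theta\in V$. Give $V$ an
$O(n)$-invariant scalar product for which different degrees are orthogonal.
Define $a(v)\in V$ by $\ip{\theta}{a(v)}=\theta(v)$; then $\|a(v)\|$ is
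comparable to $1+|v|^{2d}$. By (H3), no nonzero polynomial vanishes on
$\Lambda$.

Write $V=V'\oplus H$, where $H$ consists of the forms of degree $2d$ and $V'$
of the polynomials of lower degree. Let $C_0\subset H$ be the cone of
nonpositive forms and $\pi_0$ the projection onto it. The boundary of $C_0$
consists of its elements having a zero on $\Sp$. If $\theta_{2d}<0$ on $\Sp$,
then $f(\theta)<\infty$ by (H1). If $\theta_{2d}$ is positive somewhere, then
by (H3) $\theta\geq0$ on infinitely many disjoint unit balls centred in
$\Lambda$, and $f(\theta)=\infty$ by (H2). Thus Corollary \ref{c-ent} applies,
with
\[
C=V'+C_0,\qquad\pi(Q+F)=Q+\pi_0F\quad(Q\in V',\ F\in H).
\]

For $F\in C_0$, $\omega\in\Sp$ and $|w|\le1$, Taylor's formula gives
\[
|F(\omega+w)|\le|F(\omega+w)+F(\omega-w)|\le2|F(\omega)|+c\|F\||w|^2.
\]
Since $|w|\le t|w|^2+t^{-1}$, we obtain for $\theta\in C$ and $t\ge1$
\begin{equation}
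t^{1-2d}\,\theta\big(t(\omega+w)\big)\ge\theta_{2d-1}(\omega)
-2t|\theta_{2d}(\omega)|-c\|\theta\|\big(t|w|^2+t^{-1}\big).\label{e-low}
\end{equation}

\begin{lemma}\label{l-par}
Let $\omega\in\Sp$.

\emph{(i)} If $h(\omega)=h(-\omega)=0$, $\theta\in\dom f$ and
$\theta_{2d}(\omega)=0$, then $\theta_{2d-1}(\omega)=0$.

\emph{(ii)} Let $\theta\in V$ and $\kappa>0$. If
$\theta_{2d}(\xi)\le-\kappa(1-|\xi\cdot\omega|)$ for all $\xi\in\Sp$, and
$0<\theta_{2d-1}(\omega)<\kappa h(\omega)$, then $\theta\in\Delta$.
\end{lemma}

Proof. (i) Suppose not. Changing the sign of $\omega$ if necessary, we have
$\theta_{2d-1}(\omega)>0$. Take $v_j\in\Lambda$ with $t_j:=|v_j|\to\infty$ and
$t_j-v_j\cdot\omega\to0$. If $|v-v_j|\le1$ and $v=t_j(\omega+w)$, then
\[
t_j|w|^2\le4(t_j-v_j\cdot\omega)+2/t_j\to0 .
\]
By (\ref{e-low}), $\theta\ge0$ on the unit ball about $v_j$ for large $j$. Then
(H2) gives $f(\theta)=\infty$, a contradiction.

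(ii) Put $b:=\theta_{2d-1}(\omega)$. As $|v|\to\infty$,
\[
|v|^{1-2d}\theta(v)\le-\kappa\big(|v|-|v\cdot\omega|\big)+\theta_{2d-1}(v/|v|)+o(1).
\]
Let $v$ tend to infinity in $\Lambda$ with $v/|v|\to\xi$. The upper limit of
the right side is $-\infty$ if $\xi\ne\pm\omega$. It is at most
$b-\kappa h(\omega)<0$ if $\xi=\omega$, and at most $-b<0$ if $\xi=-\omega$.
Hence $\theta(v)\le-\varepsilon|v|$ for some $\varepsilon>0$ and all large
$v\in\Lambda$. Now (H1) gives $\theta\in\Delta$. \fin

\begin{theorem}\label{t-gas}
Assume \emph{(H1)--(H3)}. Problem $(P_u)$ has a solution for almost every
$u\in\dom J$ if and only if $h(\omega)=0$ for $\sigma$-almost every $\omega$.
\end{theorem}

Proof. By Corollary \ref{c-ent} we must decide whether the Borel set
$Y:=\pi^{-1}(\Delta)\setminus C$ is null. For $F\in H\setminus C_0$ its section
is $Y_F=\{Q\in V'\mid Q+\pi_0F\in\Delta\}$.

Let $\Gamma$ be the standard Gaussian measure on $H$. If
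$O\subset H\setminus C_0$ is open and $O(n)$-invariant, and $\Omega\subset\Sp$
is a countable union of compact sets, then
\begin{equation}
\Gamma\{F\in O\mid\pi_0F\text{ has a zero in }\Omega\}\ge\sigma(\Omega)\,\Gamma(O).
\label{e-av}
\end{equation}
Indeed, for $F\in O$ the form $\pi_0F$ has a zero $\omega\in\Sp$. For
$g\in O(n)$, the form $\pi_0(F\circ g^{-1})=(\pi_0F)\circ g^{-1}$ vanishes at
$g\omega$, and $g\omega\in\Omega$ with Haar probability $\sigma(\Omega)$.
Fubini's theorem and the invariance of $\Gamma$ give (\ref{e-av}).

Suppose that $h=0$ almost everywhere. Take $O=H\setminus C_0$, and take
$\Omega$ of full measure on which $h(\omega)=h(-\omega)=0$. By (\ref{e-av}) and
Lemma \ref{l-par} (i), for almost every $F\in O$ the section $Y_F$ lies in a
hyperplane $\{Q\mid Q_{2d-1}(\omega)=0\}$. Hence $\vol Y=0$.

Suppose now that $h>0$ on a compact set $\Omega$ with $\sigma(\Omega)>0$. Let
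$O_1$ be the set of forms in $H$ whose maximum on $\Sp$ is attained at a single
pair $\pm\omega$ and is nondegenerate. This set is open and invariant, and it
contains the point $|v|^{2d-2}(v_1^2-|v|^2)$ of $\bd C_0$. Thus
$O:=\pi_0^{-1}(O_1)\setminus C_0$ is open, invariant and nonempty. By
(\ref{e-av}), for a set of $F\in O$ of positive measure the zeros of $\pi_0F$
on $\Sp$ are $\pm\omega$ with $\omega\in\Omega$. Nondegeneracy gives $\kappa>0$
with $(\pi_0F)(\xi)\le-\kappa(1-|\xi\cdot\omega|)$ on $\Sp$. By Lemma
\ref{l-par} (ii), $Y_F$ contains a nonempty open set. Hence $\vol Y>0$. \fin

In contrast, the topological size of $E$ does not depend on how fast the
directions are approached.

\begin{proposition}\label{p-nd}
Assume \emph{(H1)} and \emph{(H2)}. If every $\omega\in\Sp$ is a limit
direction, then $E$ is nowhere dense.
\end{proposition}

Proof. The set
$\{h=0\}=\bigcap_j\bigcup_{v\in\Lambda,\,|v|>j}\{\omega\mid|v|-v\cdot\omega<1/j\}$
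is a dense $G_\delta$. Hence $\Omega:=\{\omega\mid h(\omega)=h(-\omega)=0\}$ is
dense. The semialgebraic set $\bd C_0$ is a finite union of $O(n)$-invariant
$C^2$ submanifolds; to see this, remove repeatedly the regular points of top
dimension.

Suppose that $E$ contains a nonempty open set $U$. By Baire's theorem we may
shrink $U$ so that $\theta(\cdot)$ is Lipschitz on $U$ and maps it into
$M:=V'+\Sigma$, where $\Sigma$ is one of these manifolds. Let $k$ be the
codimension of $M$. Since $M\subset C$, the cone $N_C(\theta)$ lies in the
normal space of $M$ at each $\theta\in M$.

By Theorem \ref{t-ma} (ii), $\pi^{-1}(\theta(U))$ has positive measure. It is
the image of $\{(\theta,y)\mid\theta\in\theta(U),\ y\in N_C(\theta)\}$ under
the $C^1$ map $(\theta,y)\mapsto\theta+y$ on the $p$-dimensional normal bundle
of $M$. By Fubini's theorem, $\dim N_C(\theta)=k$ for a set of
$\theta\in\theta(U)$ of positive measure in $M$. For these $\theta$, the fibre
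$U\cap(G(\theta)+N_C(\theta))$ has positive $k$-dimensional measure. The coarea
formula shows that $\theta(\cdot):U\to M$ has a surjective differential at some
point. By Brouwer's theorem, $\theta(U)$ then contains a set $W+\Sigma_0$, with
$W$ open in $V'$ and $\Sigma_0$ open in $\Sigma$, both nonempty.

A small rotation of any form in $\Sigma_0$ produces a form in $\Sigma_0$ with a
zero in $\Omega$. Lemma \ref{l-par} (i) then puts $W$ in a hyperplane, which is
impossible. As $E$ is closed in $D$, it is nowhere dense. \fin

\begin{corollary}
Let $r_k>0$ satisfy $r_k/\ln k\to\infty$. Let $\xi_k$ be independent uniform
points of $\Sp$, and put $\mu:=\sum_k\delta_{r_k\xi_k}$. Almost surely $E$ is
nowhere dense, and
\[
\vol E=0\iff\sum_kr_k^{-(n-1)/2}=\infty .
\]
\end{corollary}

Proof. Conditions (H1) and (H2) hold, and almost surely every direction is a
limit direction. For fixed $\omega$ and $\varepsilon>0$, the events
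$r_k(1-\xi_k\cdot\omega)<\varepsilon$ are independent, with probabilities
comparable to $r_k^{-(n-1)/2}$. Apply the Borel--Cantelli lemmas and Fubini's
theorem. Almost surely, $h=0$ almost everywhere if the series diverges, and
$h=\infty$ almost everywhere if it converges. Theorem \ref{t-gas} and
Proposition \ref{p-nd} give the conclusion. \fin

Suppose now that $\Lambda$ is \emph{relatively dense}: for some $\ell$, every
point of $\R^n$ is within distance $\ell$ of $\Lambda$. The main example is
$\mathbb{Z}^n$. Then $h\equiv0$, so $E$ is null. It is not empty when $d\ge2$,
since $-|v|^2\in\Delta\cap\bd C$. We measure closeness to $E$ by
\[
e(u):=-\max_{\Sp}\theta(u)_{2d}\ge0\qquad(u\in D),
\]
a locally Lipschitz function whose zero set is $E$.

\begin{theorem}\label{t-power}
Assume \emph{(H1)} and \emph{(H2)}, and let $\Lambda$ be relatively dense. Put
$\alpha:=2(8dp+4)^{-p-1}$. For every compact set $K\subset D$ there is $c$ such
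that
\[
\vol\{u\in K\mid e(u)\le\delta\}\le c\,\delta^\alpha\qquad(0<\delta<1).
\]
In particular, $E$ has Hausdorff dimension at most $p-\alpha$.
\end{theorem}

Proof. Let $S$ be the set of $\theta\in\inte C$ with $\nabla f(\theta)\in K$
and $\max_{\Sp}\theta_{2d}\ge-\delta$. By (H1), $f$ is $C^2$ on $\inte C$. As
$E$ is null, the volume to be estimated is $\int_S\det\nabla^2f$. Below, $c$
denotes constants independent of $\delta$, of $\theta\in S$ and of the radii.
With $\rho:=\varphi'(\theta(\cdot))$ we have
\begin{equation}
\|\theta\|\le c,\qquad\int(1+|v|^{2d})\rho\,d\mu\le c\qquad(\theta\in S).
\label{e-mom}
\end{equation}

\emph{Step 1.} The balls of radius $\ell+1$ about $\pm t\omega$ have
$\mu$-measure bounded away from $0$. By (\ref{e-mom}), once $t$ exceeds a
constant, each of them contains a point where $\theta\le0$. So (\ref{e-low})
gives
\begin{equation}
|\theta_{2d-1}(\omega)|\le2t|\theta_{2d}(\omega)|+c/t
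\qquad(\theta\in S,\ \omega\in\Sp).\label{e-odd}
\end{equation}
After enlarging $c$, this holds for all $t\ge1$.

\emph{Step 2.} Let $T_R(\theta):=\int_{|v|>R}\varphi(\theta(v))\,d\mu$. We
claim that
\begin{equation}
\int_S\det(I+\nabla^2T_R)\le cR^{-1/4}\qquad(1\le R\le\delta^{-2}).\label{e-tail}
\end{equation}
For $\theta\in S$ put $z:=\nabla T_R(\theta)$ and $x:=\theta+z$. Then
$\ip{z}{Q}=\int_{|v|>R}Q\rho\,d\mu$ for $Q\in V$. By (\ref{e-mom}),
$\|\pi x\|\le\|x\|\le c$, and the component of $z$ in $V'$ has norm at most
$c/R$. For $|v|\ge1$ we have
\[
(\pi x)(v)\le c|v|^{2d-1},\qquad
-\theta(v)\rho(v)\le|v|\rho(v)+|v|e^{-|v|};
\]
for the second inequality, distinguish whether or not $\theta(v)\ge-|v|$.
Hence $\ip{z}{\pi x-\theta}\le c/R$. The projection inequality
$\ip{x-\pi x}{\theta-\pi x}\le0$ now yields
\[
\|\theta-\pi x\|^2\le\ip{z}{\pi x-\theta}\le c/R .
\]

For each $F\in H$ fix a maximum point $\omega_F$ of $\pi_0F$ on $\Sp$. For
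$F=x_{2d}$ the last estimate gives
$|\theta_{2d}(\omega_F)|\le\delta+cR^{-1/2}\le cR^{-1/2}$. Using (\ref{e-odd})
with $t=R^{1/4}$, we get $|x_{2d-1}(\omega_F)|\le cR^{-1/4}$. Thus the image of
$S$ under $I+\nabla T_R$ is bounded, and each of its sections parallel to $V'$
lies in a slab of width $cR^{-1/4}$. Its volume is at most $cR^{-1/4}$. Since
$I+\nabla T_R$ is injective, this proves (\ref{e-tail}).

\emph{Step 3.} With $d\nu:=\varphi''(\theta(v))\,d\mu$, the Cauchy--Binet
formula reads
\[
\det\nabla^2f(\theta)=\det\int a\otimes a\,d\nu
=\frac1{p!}\int\det\big(a(v_1),\dots,a(v_p)\big)^2\,d\nu(v_1)\cdots d\nu(v_p).
\]
Let $1\le r_0<\dots<r_{p+1}\le\delta^{-2}$. Every $p$-tuple misses one of the
$p+1$ shells $\{r_{i-1}<|v|\le r_i\}$. Applying the same formula with each
shell removed, we obtain
\[
\det\nabla^2f\le\sum_{i=1}^{p+1}
\det\Big(\int_{|v|\le r_{i-1}}a\otimes a\,d\nu+\nabla^2T_{r_i}\Big)
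\le c\sum_{i=1}^{p+1}r_{i-1}^{2dp}\det(I+\nabla^2T_{r_i}).
\]
The last step uses $\int_{|v|\le r}\|a\|^2d\nu\le cr^{2d}$, which follows from
$\varphi''\le\varphi'$ and (\ref{e-mom}). Choose $r_0:=\delta^{-\alpha}$ and
$r_i:=r_{i-1}^{8dp+4}$, so that $r_{p+1}=\delta^{-2}$. By (\ref{e-tail}),
\[
\int_S\det\nabla^2f\le c\sum_{i=1}^{p+1}r_{i-1}^{2dp}\,r_i^{-1/4}
=c\sum_{i=1}^{p+1}r_{i-1}^{-1}\le c\,\delta^\alpha .
\]

Finally, apply the estimate to a compact neighbourhood of $K$. Since $e$ is
Lipschitz there, the $\delta$-neighbourhood of $E\cap K$ has volume
$O(\delta^\alpha)$. This gives the bound on the dimension. \fin

\begin{remark}\rm
The ``if'' part of Theorem \ref{t-gas} and Theorem \ref{t-power} keep their
proofs when $V$ is replaced by an $O(n)$-invariant subspace that is spanned by
homogeneous polynomials and contains $1$, $|v|^{2d}$ and the $v_i|v|^{2d-2}$.
This covers, for example, the 14-moment closure of Levermore \cite{Lev}. For
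Lebesgue measure one thus gets, for these spaces, an unconditional and
quantitative form of the smallness result of \cite{HLT}.
\end{remark}

We have made no attempt to optimize $\alpha$, and we leave the following open.

\begin{question}
For $\Lambda=\mathbb{Z}^n$ and $d\ge2$, is the Hausdorff dimension of $E$ equal
to $p-1$?
\end{question}

We end with the box with rigid walls studied in \cite{VZ}, where $\mu$ is the
counting measure of $\{1,2,\dots\}^3$. When only the particle number and the
energy are prescribed, it is shown there that every interior datum has a
minimizer. Prescribe instead all moments of order at most $2d$. Condition (H3)
fails, but Corollary \ref{c-ent} still applies. Now $C=V'+C_1$, where $C_1$ is
the cone of forms that are nonpositive on the positive octant. This cone
contains no line, so its polar has interior points in $H$. For $F$ in the polar
we have $\pi(Q+F)=Q$. Moreover, $Q\in\Delta$ for all $Q\in V'$ near
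$-(v_1+v_2+v_3)^{2d-1}$. Hence, for every $d\ge1$, the entropy minimum is not
attained on a set of data of positive measure. With periodic boundary
conditions it is attained outside a set of positive codimension.

\end{document}
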